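# Self-normalized carving under rare selection

Claude

*Autonomous unpublished manuscript*

**Abstract:** Data carving reuses the pilot sample on which an effect was selected for inference about that effect. Panigrahi (2019) showed that the Gaussian carved pivot survives certain rare selections when the variance is known and the tails are sub-Gaussian, and asked what happens when the sample standard deviation is plugged in. We answer this question in the sequence model, with two stages of proportional size.

Under a bound on the $p$-th moment, $p>2$, and a fixed $t$-threshold $\lambda\ge0$, consistency of the sample variance transfers to the conditional law only up to a distance $\{(\lfloor\lambda^2\rfloor+1)(p-2)\log n\}^{1/2}$ from the threshold. The constant is exact. Yet the plug-in interval remains valid far beyond this point. If the squared errors are uniformly integrable, the thresholds are bounded and at least 0.2% of the data are held out, the equal-tailed 95% interval keeps its asymptotic conditional coverage uniformly over distances $o(\sqrt n)$. We give the exact critical levels behind this statement. Over the $p$-th moment family, the worst-case coverage is zero if less than 0.15% is held out. It is zero at every hold-out fraction if the true variance, or any conditionally consistent estimate, is used instead. A bivariate example shows that self-normalization does not protect the multivariate pivot.

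## 1. Introduction

In a two-stage study, a pilot sample decides which effects deserve attention, and a second sample is collected to estimate them. Data carving (Fithian et al., 2014) analyzes both samples under their law given the selection. Its exact theory is parametric. An asymptotic justification is hardest when selection is unlikely, since an ordinary central limit theorem (CLT) says nothing about an event of vanishing probability.

Panigrahi (2019) takes up this rare regime. Theorem 10 of that paper gives a conditional CLT for the carved pivot in the sequence model when the variance is known, the tails are sub-Gaussian, and the mean lies $o(n^{1/6})$ standard errors below the threshold. Its closing section asks whether the sample standard deviation may replace the true one. It points out that the usual argument, a transfer of consistency followed by Slutsky's theorem, is in doubt when the selection probability vanishes.

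We show that with heavy tails this argument breaks down early, while the interval it was meant to justify stays valid. The interval stays valid because the variance estimate is inconsistent. We first describe the canonical example and state the questions.

### 1.1. Carving after a studentized screen

We observe $\zeta_i=\beta+\sigma\epsilon_i$, $i=1,\dots,n$. The $\epsilon_i$ are i.i.d. from a law $F$ with mean 0 and variance 1. The first $m=n_1$ observations form the pilot, and the other $n_2$ form the second stage. Throughout,
$$\rho_n^2=n_2/n_1\to\rho^2\in(0,\infty),\qquad r=\sqrt{1+\rho^2},\qquad f_n=n_2/n\to f=\rho^2/r^2 .$$
We call $f$ the hold-out fraction. Let $\bar\zeta_1,\bar\zeta_2$ be the means of the two stages. Let $s_1,s_2,s$ be the standard deviations of the pilot, second-stage and pooled samples, each with the sample size as divisor.

The effect $\beta$ is selected when its pilot $t$-statistic exceeds a threshold $\lambda\ge0$:
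$$A=\{\sqrt m\,\bar\zeta_1>\lambda s_1\}.$$
Write $\widetilde{\mathbb P}=\mathbb P(\cdot\mid A)$ and
$$b=-\sqrt m\,\beta/\sigma,\qquad a=b+\lambda .$$
Thus $a$ is the distance of the mean below the threshold, in standard errors. Selection is rare when $a\to\infty$. All of $F,\beta,\sigma,\lambda$ may depend on $n$, and we often omit that index.

### 1.2. A self-normalized pivot

For independent standard normal variables $G_1,G_2$, put
$$\Pi_\rho(y,a)=\mathbb P(G_1-a+\rho G_2>y\mid G_1>a).$$
Given a scale estimate $\hat\sigma$, the carved pivot is
$$\mathcal P(\hat\sigma)=\Pi_{\rho_n}\!\left(\frac{\sqrt m\,\bar\zeta_1-\lambda s_1+\rho_n\sqrt{n_2}(\bar\zeta_2-\beta)}{\hat\sigma},\ \frac{\lambda s_1-\sqrt m\,\beta}{\hat\sigma}\right),\tag{1.1}$$
defined arbitrarily if $\hat\sigma=0$. This is pivot (3.3) of Panigrahi (2019), with $\hat\sigma$ in place of $\sigma$ and the realized cutoff $\lambda s_1$ in place of a fixed cutoff. At $\lambda=0$ the only change is the substitution of $\hat\sigma$.

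The carved interval is $\{\beta:\alpha_1<\mathcal P(\hat\sigma)<1-\alpha_2\}$. From now on the pivot is evaluated at the true $\beta$.

### 1.3. Asymptotic validity under self-normalization

**Question 1.** How rare may the selection be if, under $\widetilde{\mathbb P}$, the ratio $s/\sigma$ is to converge to 1 and $\mathcal P(s)$ to the uniform law?

**Question 2.** When these limits fail, does the carved interval still have its conditional coverage?

### 1.4. Contributions and earlier work

Theorem 4 answers Question 1. For a fixed threshold and a bounded $p$-th moment, the boundary is
$$b^2=(\lfloor\lambda^2\rfloor+1)(p-2)\log n .$$

Theorems 2 and 3 answer Question 2. Assume that $\epsilon^2$ is uniformly integrable and that $\lambda$ is bounded, or grows at a rate tied to the available moments. Coverage then holds uniformly over $b\le o(\sqrt n)$, provided $\alpha_1$ and $\alpha_2$ lie below two explicit functions of $\rho$. Above either function, the worst-case coverage over a $p$-th moment family is zero. The range $o(\sqrt n)$ is sharp for $s$. With $\max(s,s_2)$ and bounded thresholds, no restriction on $\beta$ is needed.

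Theorem 5 marks a further limit. The multivariate plug-in pivot can lose all coverage once $b/\sqrt{\log n}\to\infty$, even though moments of every order are bounded.

Earlier guarantees for Gaussian selective pivots restrict either the tails or the selection probability. Tian and Taylor (2018) handle rare events through heavy-tailed randomization and exponential moments. The later version of the carving paper (Panigrahi, 2023) also uses exponential moments in the rare regime. Tibshirani et al. (2018) give a conservative plug-in for an unknown variance, but do not condition on events of vanishing probability. Rasines and Young (2023) allow third moments and an estimated variance in a randomized split, and need the inverse selection probability to be $o(\sqrt n)$. Bakshi et al. (2026) remove the restriction on the selection probability by selecting through an exponential mechanism, and assume sub-Gaussian data. These works treat more general selection rules than ours. In the sequence model, our result needs neither light tails nor a polynomial lower bound on $\mathbb P(A)$, and it leaves the selection rule unchanged.

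The robustness of self-normalized sums is a classical theme; see Efron (1969), Shao (1997) and Jing et al. (2003). Those results concern unconditional tails of a centered statistic. Here we need the overshoot of a noncentral statistic given a rare exceedance. The constant $p-2$, which is the case $\lambda=0$ of our boundary, is the classical point at which one large observation overtakes the Gaussian tail (Nagaev, 1979).

Section 2 describes the pilot sample after rare selection. Section 3 treats coverage, Section 4 treats consistency and the multivariate pivot, and Section 5 gives applications. Proofs are in the Appendix.

## 2. The pilot sample under rare selection

### 2.1. Generative families and thresholds

Let $\mathcal F$ be a family of laws with mean 0 and variance 1, and let the thresholds range over $[0,\Lambda_n]$. We use two conditions.

**(U)** $\ \lim_{K\to\infty}\sup_{F\in\mathcal F}\mathbb E_F[\epsilon^2;|\epsilon|>K]=0$.

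**(L)** $\ L_n:=\sup_{F\in\mathcal F}m\,\mathbb E_F\min(Y,Y^2)\to0$, where $Y=(1+\Lambda_n)\epsilon^2/m$.

Condition (U) holds for any single law with finite variance. It is the usual condition for uniform validity of the $t$-test without selection (Romano, 2004). If $\Lambda_n$ is bounded, truncation shows that (U) implies (L). For $p>2$ and $C>1$, define
$$\mathcal F_p(C)=\{F:\ \mathbb E\epsilon=0,\ \mathbb E\epsilon^2=1,\ \mathbb E|\epsilon|^p\le C\}.$$
This family satisfies (U). For $p\le4$ it satisfies (L) when $\Lambda_n=o(n^{1-2/p})$, because $\min(Y,Y^2)\le Y^{p/2}$. In general (L) forces $\Lambda_n=o(\sqrt n)$, by Jensen's inequality for the convex function $y^2/(1+y)\le\min(y,y^2)$.

By scale invariance we take $\sigma=1$ in the analysis. Put $e_i=\epsilon_i/\sqrt m$ for $i\le m$, and
$$S=\sum_{i\le m}e_i,\qquad V=\sum_{i\le m}e_i^2,\qquad R=\sqrt{1+V},\qquad T=S-b-\lambda s_1 .$$
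Then $s_1^2=V-S^2/m$ and $A=\{T>0\}$. We call $T$ the overshoot. Let $\bar\epsilon_1,\bar\epsilon_2$ be the mean errors of the two stages, and let $Z_2=\sqrt{n_2}\,\bar\epsilon_2$. The pivot is
$$\mathcal P(\hat\sigma)=\Pi_{\rho_n}\big((T+\rho_nZ_2)/\hat\sigma,\ (S-T)/\hat\sigma\big).\tag{2.1}$$

### 2.2. Selection probability and overshoot

We need only a crude lower bound on the selection probability.

**Lemma 1.** *Assume (U) and (L), and let $a\to\infty$ with $a=o(\sqrt n)$. Then*
$$\mathbb P(A)\ge\exp\{-(1/2+o(1))a^2\}.$$
*Moreover, $\widetilde{\mathbb P}(s_1^2\ge1-\gamma,\ R\le9s_1)\to1$ for every $\gamma>0$.*

No matching upper bound holds under (U), so a comparison with Gaussian selection probabilities cannot succeed. We compare $A$ with itself instead. Let $\mathbf e'$ be an independent copy of $\mathbf e=(e_1,\dots,e_m)$. For $I\subset\{1,\dots,m\}$, let $\mathbf e^I$ be $\mathbf e$ with its entries in $I$ replaced by those of $\mathbf e'$.

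**Lemma 2.** *Let $U$ be independent of $(\mathbf e,\mathbf e')$. Let $I$ be a random set and $\mathcal C$ an event. Suppose that, for each fixed set $I_0$, the event $\mathcal C\cap\{I=I_0\}$ is determined by $U$ and $(e_i)_{i\in I_0}$. Then, for every Borel set $A$ with $\mathbb P(\mathbf e\in A)>0$,*
$$\mathbb P(\mathcal C,\ \mathbf e^I\in A\mid\mathbf e\in A)\le\mathbb P(\mathcal C).$$

The bound does not involve the probability of $A$. It says that, after selection, an atypical group of observations is usually indispensable: redrawing it undoes the selection. The argument is a relative of the stopping-time device of Hoffmann-Jørgensen (1974). It leads to the following description of the selected pilot.

**Theorem 1.** *Assume (U) and (L), $\mathbb P(A)>0$ and $a\to\infty$. Suppose that $a=o(\sqrt n)$ or that $\lambda$ is bounded. Then $\widetilde{\mathbb P}(S>a/2)\to1$. Under $\widetilde{\mathbb P}$, every subsequential weak limit of*
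$$(x_n,w_n)=(S/R,\ T/R)$$
*in $[-\infty,\infty]^2$ is carried by $\mathcal K\cup\{(\infty,0)\}$, where*
$$\mathcal K=\bigcup_{k=1}^\infty\,[1,\sqrt k]\times[0,1/\sqrt k].$$

At the point $(\infty,0)$, many observations share the work of reaching the threshold, as with Gaussian data. The $k$-th rectangle corresponds to $k$ outliers doing the work. Each outlier is indispensable, so the overshoot is at most about the smallest of them. The overshoot can therefore be large only if the sample variance is large too.

## 3. Coverage in sequence models

### 3.1. Two critical levels

On $\mathcal K$ the second-stage noise is negligible relative to $s$, and the pivot approaches
$$\pi(x,w)=\Pi_\rho\big(rw,\ r(x-w)\big)=\mathbb P\big(G_1+\rho G_2>rx\mid G_1>r(x-w)\big).\tag{3.1}$$
Define
$$\alpha_L(\rho)=\inf_{k\in\mathbb N}\pi(\sqrt k,1/\sqrt k),\qquad \alpha_U(\rho)=1-\pi(1,0).$$

**Lemma 3.** *On $\mathcal K$ we have $\alpha_L\le\pi\le1-\alpha_U$. For every $\rho$, we have $1/7<\alpha_L\le1/2$ and $0<\alpha_U<1/2$. The level $\alpha_U$ is continuous and strictly increasing in $f$. It equals $0.025$ at a point $f_*\in(0.0015,\,0.002)$.*

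### 3.2. Uniform conditional coverage

We consider two settings. In both, $F$ ranges over a family $\mathcal F$ satisfying (U), $\sigma>0$ is arbitrary, $\lambda\in[0,\Lambda_n]$, and $\mathbb P(A)>0$.

**(S1)** The scale is $\hat\sigma=s$, condition (L) holds, and $b\le B_n$ for a sequence $0\le B_n=o(\sqrt n)$.

**(S2)** The scale is $\hat\sigma=\max(s,s_2)$, the sequence $\Lambda_n$ is bounded, and $\beta\in\mathbb R$ is unrestricted.

**Theorem 2.** *Let $0<\alpha_1<\alpha_L(\rho)$ and $0<\alpha_2<\alpha_U(\rho)$. In either setting, with extrema taken over all permitted $(F,\beta,\sigma,\lambda)$,*
$$\sup\widetilde{\mathbb P}\{\mathcal P(\hat\sigma)\le\alpha_1\}\to\alpha_1,\qquad \sup\widetilde{\mathbb P}\{\mathcal P(\hat\sigma)\ge1-\alpha_2\}\to\alpha_2,$$
*and*
$$\inf\widetilde{\mathbb P}\{\alpha_1<\mathcal P(\hat\sigma)<1-\alpha_2\}\to1-\alpha_1-\alpha_2 .$$

In particular, the lower confidence limit, which guards against the winner's curse, is valid at every level $\alpha_1\le1/7$ for every hold-out fraction.

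### 3.3. Matching lower bounds

The corners of $\mathcal K$ are approached by a coin flip with a rare contamination. Fix $\lambda\ge0$, $p>2$, $C>1$ and an integer $k>\lambda^2$. Put
$$g(j)=j-\lambda\sqrt j,\qquad g_*=\max\{g(0),\dots,g(k-1)\}.$$
Since $g$ is convex with $g(0)=0<g(k)$, we have $0\le g_*<g(k)$. Choose $v\in(g_*,g(k))$ and let
$$\epsilon=c\,\xi+M\sqrt m\,(B-\kappa),\qquad M=b/v,\qquad \kappa=(M\sqrt m)^{-p}/\log m .\tag{3.2}$$
Here $\xi$ is a random sign, $B$ is an independent Bernoulli$(\kappa)$ variable, and $c>0$ makes the variance 1.

**Proposition 1.** *Suppose that $0<b=o(\sqrt n)$ and*
$$\liminf\frac{b^2}{\log n}>\frac{k(p-2)}{(1-g_*/v)^2}.$$
*Then the law (3.2) belongs to $\mathcal F_p(C)$ for large $n$. In $\widetilde{\mathbb P}$-probability,*
$$\frac TM\to g(k)-v,\qquad \frac sM\to\frac{\sqrt k}{r},\qquad \mathcal P(s)\to\pi\Big(\sqrt k,\ \frac{g(k)-v}{\sqrt k}\Big).$$

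**Theorem 3.** *Fix $p>2$ and $C>1$. In (i) and (ii), let $b$ be any sequence with $b/\sqrt{\log n}\to\infty$ and $b=o(\sqrt n)$.*

*(i) Let $\lambda=0$, and let $\hat\sigma$ be $s$ or $\max(s,s_2)$. If $\alpha_1>\alpha_L(\rho)$, there are laws $F_n\in\mathcal F_p(C)$ with $\widetilde{\mathbb P}\{\mathcal P(\hat\sigma)\le\alpha_1\}\to1$. If $\alpha_2>\alpha_U(\rho)$, there are such laws with $\widetilde{\mathbb P}\{\mathcal P(\hat\sigma)\ge1-\alpha_2\}\to1$.*

*(ii) For each fixed $\lambda\ge0$, there are laws $F_n\in\mathcal F_p(C)$ with the following property. If $\hat\sigma/\sigma$ is bounded in $\widetilde{\mathbb P}$-probability and is positive with $\widetilde{\mathbb P}$-probability tending to one, then $\mathcal P(\hat\sigma)\to0$ under $\widetilde{\mathbb P}$. This includes $\hat\sigma=\sigma$ and $\hat\sigma=s_2$.*

*(iii) Let $\epsilon$ be a random sign, $\lambda=0$ and $\beta/\sigma=-u$ for a fixed $u\in(0,1)$. Under $\widetilde{\mathbb P}$,*
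$$\mathcal P(s)\Rightarrow\bar\Phi\big(G_1/\sqrt{1-(1-f)^2u^2}\,\big).$$
*Hence $B_n$ in (S1) cannot be any fixed positive multiple of $\sqrt n$.*

Lemma 3 and Theorems 2 and 3(i) give the following dichotomy.

**Corollary 1.** *Let $\mathcal F=\mathcal F_p(C)$. Consider (S2), or (S1) with $B_n/\sqrt{\log n}\to\infty$. The worst-case conditional coverage of the equal-tailed 95% interval tends to $0.95$ if $f>f_*$, and to $0$ if $f<f_*$.*

**Remark 1.** The contrast between $s$ and $\sigma$ does not require a triangular array. Take standardized Student errors with $\nu>2$ degrees of freedom, $\lambda=0$, and $\sqrt{\log n}\ll b\ll\sqrt n$. In this range $\mathbb P(S>b)\sim m\,\mathbb P(\epsilon>b\sqrt m)$ (Nagaev, 1979). Hence $\widetilde{\mathbb P}(T>\gamma b)\to(1+\gamma)^{-\nu}$ for each $\gamma>0$, so $T\to\infty$ and $\mathcal P(\sigma)\to0$. Theorem 2 applies to $\mathcal P(s)$ for the same data.

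## 4. Limits to a transfer of CLT

### 4.1. The exact range in sequence models

**Theorem 4.** *Fix $\lambda\ge0$, $p>2$ and $C>1$, and put $k_\lambda=\lfloor\lambda^2\rfloor+1$. All limits are under $\widetilde{\mathbb P}$.*

*(i) Suppose that $\limsup b_+^2/\log n<k_\lambda(p-2)$. Then $s/\sigma\to1$ and $\mathcal P(s)\Rightarrow\mathrm{Unif}(0,1)$ for all sequences $F_n\in\mathcal F_p(C)$.*

*(ii) Suppose that $\liminf b_+^2/\log n>k_\lambda(p-2)$ and $b=o(\sqrt n)$. Then there are laws $F_n\in\mathcal F_p(C)$ for which $s/\sigma\to\infty$ and $\mathcal P(s)$ converges to a constant.*

*(iii) If $\sup_n\mathbb E_{F_n}\exp(\eta\epsilon^2)<\infty$ for some $\eta>0$, the limits in (i) hold whenever $b_+=o(\sqrt n)$.*

The staircase in $\lambda$ arises because $j$ outliers can raise a $t$-statistic only to about $\sqrt j$. Passing the threshold $1.96$ takes four of them.

### 4.2. The multivariate model

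Now let the observations be bivariate. Each coordinate is selected when its pilot mean is positive, and we condition on the selection of both.

We recall the pivot for $\beta^{(1)}$ from Proposition 1 of Panigrahi (2019). For a covariance matrix $\Gamma$, let $\mathbf X,\mathbf Y$ be independent $N(0,\Gamma)$ vectors. Put $\mathbf Q=\mathbf X+\rho_n\mathbf Y$ and $\gamma=\Gamma_{12}/\Gamma_{11}$. At the observed value $\mathbf q=m^{-1/2}\sum_{i\le n}(\boldsymbol\zeta_i-\boldsymbol\beta)$, the pivot is
$$\mathbb P\big(Q_1>q_1\ \big|\ Q_2-\gamma Q_1=q_2-\gamma q_1,\ \ \mathbf X+\sqrt m\,\boldsymbol\beta>0\big).\tag{4.1}$$
Its self-normalized version takes $\Gamma$ to be the pooled sample covariance $\widehat\Sigma$.

**Theorem 5.** *Let $\sqrt m\,\boldsymbol\beta=(0,-b)$, where $b/\sqrt{\log n}\to\infty$ and $b=o(\sqrt n)$. For every $\rho$, there are centered error laws, whose moments of all orders converge to those of $N(0,I_2)$, under which the self-normalized pivot (4.1) tends to 1 in conditional probability.*

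In this example a single outlier makes $\widehat\Sigma$ nearly singular, while the other observations do almost all the work of reaching the threshold. The pivot then attributes the selection bias of the second coordinate to the first.

## 5. Carving after large-scale screens

Theorem 2 is uniform in the threshold, so it applies to thresholds set by other coordinates. Suppose there are $d$ independent coordinates, where $d$ may depend on $n$. Let $t^{(1)},\dots,t^{(d)}$ be their pilot $t$-statistics, with the conventions $0/0=0$ and $z/0=\pm\infty$ for $z\neq 0$. We consider the two rules studied by Reid et al. (2017) and Panigrahi (2019).

**Example 5.1 (largest effects).** Fix $D<d$. The cutoff is the $(D+1)$-th largest of the $|t^{(j)}|$.

**Example 5.2 (step-up rules).** Fix $\tau_1\ge\dots\ge\tau_d\ge0$. Let $D$ be the largest $i$ such that at least $i$ of the $|t^{(j)}|$ exceed $\tau_i$. The cutoff is $\tau_D$. Nothing is selected if there is no such $i$.

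In both examples, $\widehat E$ is the set of coordinates with $|t^{(j)}|$ above the cutoff. For $j\in\widehat E$, multiply its data by the sign of $t^{(j)}$. Then invert $\mathcal P(s)$ with $\lambda$ equal to the cutoff, and restore the sign.

**Corollary 2.** *Let the error laws belong to a family satisfying (U) and (L), and let $\max_j|\beta^{(j)}|/\sigma^{(j)}\to0$. Take $\alpha_1,\alpha_2$ as in Theorem 2. Condition on $\widehat E=E$, on the selected signs, and on the cutoff being at most $\Lambda_n$. Then the interval for $\beta^{(j)}$ has coverage at least $1-\alpha_1-\alpha_2-o(1)$. This holds uniformly over all such events of positive probability and all $j\in E$.*

For the rule of Benjamini and Hochberg (1995) at a fixed level $q_0$, the cutoff is at most $\bar\Phi^{-1}(q_0/2d)\le\sqrt{2\log(d/q_0)}$. Under $\mathcal F_p(C)$ with $2<p\le4$, the corollary therefore covers $\log d=o(n^{2-4/p})$. With four moments this range is $\log d=o(n)$.

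## 6. Concluding remarks and open directions

In the sequence model, a conditional CLT asks for much more than conditional coverage does. Under a polynomial moment bound, the former ends at distance of order $\sqrt{\log n}$ and the latter extends to $o(\sqrt n)$. This has a practical consequence. Estimating the variance from the second stage alone may appear safer, since that estimate is unaffected by selection. Theorem 3(ii) shows that it can destroy the coverage which the pooled estimate preserves.

We do not claim that carving improves on splitting when outliers cause the selection. There $s/\sigma$ diverges, and coverage is obtained by widening the interval. The conclusion is that a procedure which is asymptotically exact under local alternatives needs no repair in this situation.

The levels $\alpha_L$ and $\alpha_U$ are exact for the worst case over thresholds, which occurs at $\lambda=0$. For a given $\lambda>0$, larger levels may be valid. We have not treated the boundary cases in Theorems 2–4. Theorem 5 leaves open whether another covariance estimate can protect the multivariate pivot under moment assumptions alone.

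## 7. Appendix

### A. Proofs in Section 2

Put $Y_i=\lambda e_i^2$ and $\omega_i=Y_i-\lambda/m$. Then $\sum_i\omega_i=\lambda(V-1)$ and $m\,\mathbb E\min(Y_i,Y_i^2)\le L_n$. Split $Y_i$ according to whether $Y_i\le1$. Doob's inequality for the bounded part and the triangle inequality for the rest give
$$\mathbb E\max_{l\le j}\Big|\sum_{i\le l}\omega_i\Big|\le2\sqrt{jL_n/m}+2jL_n/m,\qquad j\le m.\tag{A.1}$$

**Proof of Lemma 1.** We use the blocking argument of de Acosta (1983). Since $s_1\le(1+V)/2$,
$$T=S-a-\lambda(s_1-1)\ge\sum_i(e_i-\omega_i/2)-a .$$
Fix $c>0$. Divide the pilot into $N=\lceil a^2/c^2\rceil$ blocks whose sizes differ by at most one. These sizes tend to infinity. By Lindeberg's theorem, (U) and (A.1), $\sqrt N$ times a block sum of $e_i-\omega_i/2$ converges to $N(0,1)$.

If every block sum exceeds $c/\sqrt N$, then $T>0$. Hence $\mathbb P(A)\ge(\bar\Phi(c)+o(1))^N$. The first claim follows because $c^{-2}\log\bar\Phi(c)\to-1/2$ as $c\to\infty$.

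In particular $\mathbb P(A)\ge e^{-o(m)}$, so an event of exponentially small probability stays negligible under $\widetilde{\mathbb P}$. Clipping the $\epsilon_i$ to $[-K,K]$ does not increase any pairwise distance, and so does not increase the sample variance. By (U), we can choose $K$ so that the clipped law has variance at least $1-\gamma/2$. Hoeffding's inequality for its first two empirical moments shows that $\mathbb P(s_1^2<1-\gamma)$ is exponentially small.

Finally, $\mathbb P(|\epsilon|>2)\le1/4$. So at least half of the pilot errors lie in $[-2,2]$, except with probability $e^{-m/8}$. In that case $|\bar\epsilon_1|\le2+\sqrt2s_1$. If also $s_1\ge1/2$, then $R\le1+s_1+|\bar\epsilon_1|\le9s_1$. ∎

**Proof of Lemma 2.** For fixed $I_0$, the vector $\mathbf e^{I_0}$ has the law of $\mathbf e$ and is independent of $(U,(e_i)_{i\in I_0})$. Therefore
$$\mathbb P(\mathcal C,\ \mathbf e^I\in A)=\sum_{I_0}\mathbb P(\mathcal C,\ I=I_0)\,\mathbb P(\mathbf e\in A)=\mathbb P(\mathcal C)\,\mathbb P(\mathbf e\in A).$$
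Intersecting the event on the left with $\{\mathbf e\in A\}$ can only lower its probability. ∎

**Proof of Theorem 1.** Write $S_I,V_I$ for the sums of $e_i,e_i^2$ over $I$, and use primes for the copy $\mathbf e'$. Let $T^I$ be the overshoot of $\mathbf e^I$, and put $\Delta=S_I-S_I'$. Replacing $\mathbf e$ by $\mathbf e^I$ changes $s_1^2$ by
$$V_I'-V_I+(2S\Delta-\Delta^2)/m .$$
Since $|S|\le\sqrt mR$, it follows that
$$T^I\ge T-\Delta-\lambda\min\Big\{\sqrt y,\ \frac{y}{2s_1}\Big\},\qquad y=(V_I'-V_I)_++\frac{2R|\Delta|}{\sqrt m}.\tag{A.2}$$
The second entry of the minimum is omitted if $s_1=0$. Under $\widetilde{\mathbb P}$, the copy $\mathbf e'$ and all auxiliary variables keep their laws and remain independent of $\mathbf e$.

*Step 1: $\widetilde{\mathbb P}(S>a/2)\to1$.* On $A$ we have $S>a-\lambda(1-s_1)\ge a-\lambda$. This suffices when $a\ge2\lambda$. Along the remaining $n$ we have $a<2\lambda=o(\sqrt m)$, so Lemma 1 applies.

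On $A\cap\{S\le a/2\}$ we then have $s_1<1$ and $|S|\le\lambda$. For large $n$,
$$a-S<\lambda(1-s_1^2)=\lambda(1-V)+\lambda S^2/m\le-\sum_i\omega_i+|S|/3 .$$
Thus $-\sum_i\omega_i>a/3$. For $c\ge1$,
$$\mathbb Ee^{-c\omega_i}\le\exp\mathbb E(e^{-cY_i}-1+cY_i)\le\exp(c^2L_n/m).$$
Taking $c=3a$ gives
$$\mathbb P(A,\ S\le a/2)\le\exp(-a^2+9a^2L_n)=o(\mathbb P(A)).$$

*Step 2: large values of $x_n$.* We show that, for $\delta\in(0,1]$ and $K\ge1$,
$$\limsup_n\widetilde{\mathbb P}(x_n>K,\ w_n>\delta)\le80/(K\delta).\tag{A.3}$$

Let $U_1,\dots,U_m$ be independent uniform variables on $[0,1]$, and put $I(t)=\{i:U_i\le t\}$. Let $S(t)$ and $\Omega(t)$ be the sums of $e_i$ and $\omega_i$ over $I(t)$. Define $S'(t)$ and $\Omega'(t)$ in the same way from $\mathbf e'$. Set $t_0=\delta/(2K)$, $\eta_n=L_n^{1/4}$ and
$$\tau=\inf\{t:S(t)>\delta/8\ \text{ or }\ \Omega(t)<-\eta_n\},\qquad \mathcal C=\{\tau\le t_0\},\qquad I=I(\tau\wedge t_0).$$
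The pair $(\mathcal C,I)$ meets the condition of Lemma 2. Also let
$$\mathcal C'=\Big\{\max_{t\le t_0}|S'(t)|>\delta/8\ \text{ or }\ \max_{t\le t_0}|\Omega'(t)|>\eta_n\Big\}.$$
Apply Kolmogorov's inequality and (A.1) given the $U_i$. They show that $\mathbb P(\mathcal C)$ and $\widetilde{\mathbb P}(\mathcal C')=\mathbb P(\mathcal C')$ are each at most $64t_0/\delta^2+o(1)$.

Now fix $\mathbf e$ with $S>KR$, and put $t_1=\delta R/(2S)<t_0\le1/2$. Given $\mathbf e$, the process $(S(t)-tS)/(1-t)$ is a centered martingale with variance $Vt/(1-t)$. By Doob's inequality,
$$\max_{t\le t_1}|S(t)-tS|\le\delta R/4\tag{A.4}$$
except with probability $32t_0/\delta^2$. When (A.4) holds, $S(t_1)\ge\delta R/4>\delta/8$. Hence $\tau\le t_1$, the event $\mathcal C$ occurs, and $|S_I|\le3\delta R/4$.

Suppose that (A.4) holds and $\mathcal C'$ fails. Then $|\Delta|\le7\delta R/8$. Because $\omega_i\ge-\lambda/m$, we also have
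$$\lambda(V_I'-V_I)=\Omega'(\tau)-\Omega(\tau)\le2\eta_n+\lambda/m .$$
Since $\lambda=o(\sqrt m)$, this gives $\lambda y\le o(1)R^2$ with a deterministic $o(1)$.

If $\lambda$ is bounded, then $\lambda\sqrt y=o(R)$. If $a=o(\sqrt n)$, Lemma 1 lets us assume $R\le9s_1$, and then $\lambda y/(2s_1)=o(R)$. In either case (A.2) yields
$$T^I\ge T-7\delta R/8-o(R).$$
This is positive for large $n$ if $w_n>\delta$, so that $\mathbf e^I\in A$. Lemma 2 now bounds the probability in (A.3) by
$$\mathbb P(\mathcal C)+\mathbb P(\mathcal C')+32t_0/\delta^2+o(1)\le160t_0/\delta^2+o(1).$$
This proves (A.3).

*Step 3: bounded values of $x_n$.* Fix $K\ge1$ and work on $\mathcal E=A\cap\{a/2<S\le KR\}$. Uniformly on $\mathcal E$, we have $R\ge a/(2K)\to\infty$ and $s_1/R\to1$. Since $KR\ge S>\lambda(s_1-1)$, for large $n$ the event $\mathcal E$ is empty unless $\lambda\le2K$. We therefore assume $\lambda\le2K$.

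Let $q=\lfloor\min(a,m)^{1/8}\rfloor$. Assign the indices independently and uniformly to blocks $I_1,\dots,I_q$, and put $u_l=S_{I_l}/R$. The indicators that two indices share a block are pairwise independent. Given $\mathbf e$, the sum $\sum_lS_{I_l}^2$ therefore has mean $V+(S^2-V)/q$ and variance at most $2V^2/q$. On $\mathcal E$, outside an event of vanishing $\widetilde{\mathbb P}$-probability,
$$\sum_lu_l=x_n,\qquad\sum_lu_l^2=1+o(1).\tag{A.5}$$

Call block $l$ active if $|S_{I_l}|>q$. Chebyshev's inequality gives $\sum_l\mathbb P(\text{block } l\text{ is active})\le q^{-2}$. Apply Lemma 2 to each block. With $\widetilde{\mathbb P}$-probability at least $1-q^{-2}$, every active block has $T^{I_l}\le0$. With probability at least $1-2q^{-2}$, we also have $\max_l|S'_{I_l}|\le q$ and $V'\le q^2$.

On these events, for large $n$, every block has $|\Delta|\le2R$ and $\sqrt y\le q+2Rm^{-1/4}$. Put
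$$\gamma_n=2K(1+2K)q/a+4Km^{-1/4},\qquad\text{so that}\quad q\gamma_n\to0 .$$
By (A.2), each active block has $u_l\ge w_n-\gamma_n$. Each inactive block has $|u_l|\le\gamma_n$. Since $w_n>0$, all the $u_l$ are at least $-\gamma_n$. Hence
$$x_n\ge\sum_l|u_l|-2q\gamma_n\ge\Big(\sum_lu_l^2\Big)^{1/2}-2q\gamma_n=1-o(1).$$
In particular, the number $k$ of active blocks is at least one. By (A.5) and the Cauchy–Schwarz inequality,
$$x_n\le\sqrt k\,(1+o(1))+q\gamma_n,\qquad k\,(w_n-\gamma_n)_+^2\le1+o(1).$$
As $x_n\le K$, the point $(x_n,w_n)$ lies within $o(1)$ of the $k$-th rectangle of $\mathcal K$.

The set $\mathcal K$ is closed in $\mathbb R^2$. By Steps 1 and 3, any weak limit $(x,w)$ lies in $\mathcal K$ almost surely on $\{x<\infty\}$. Letting $K\to\infty$ in (A.3) shows that $w=0$ almost surely on $\{x=\infty\}$. ∎

### B. Proofs in Section 3

Let $X_a$ have the law of $G_1-a$ given $G_1>a$. Its density is proportional to $\exp(-at-t^2/2)$ on $t>0$. This law is weakly continuous and stochastically decreasing in $a$, and $X_a\Rightarrow0$ as $a\to\infty$. Therefore
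$$\Pi_\rho(y,a)=\mathbb E\,\bar\Phi\big((y-X_a)/\rho\big)$$
is nonincreasing in $a$. It is jointly continuous in $\rho>0$, $y\in\mathbb R$ and $a\in(-\infty,\infty]$, with $\Pi_\rho(y,\infty)=\bar\Phi(y/\rho)$.

**Proof of Lemma 3.** The first expression in (3.1) shows that $\pi$ is nonincreasing in $x$. The second shows that it is nonincreasing in $w$. This gives the bounds on $\mathcal K$. Letting $k\to\infty$ gives $\alpha_L\le1/2$.

For the lower bound on $\alpha_L$, put $w=k^{-1/2}$. Then $\pi(1/w,w)=\mathbb P(X+N>1)$, where $N=\sqrt f\,G_2/w$ and $X$ is an independent variable with density proportional to
$$\exp\{-r^2(1-w^2)t-r^2w^2t^2/2\},\qquad t>0 .$$
There are three cases.

- If $k=1$, then $\pi=\mathbb P(G_1+\rho G_2>r\mid G_1>0)\ge\bar\Phi(1)$.
- If $w^2\le f$, then $\pi\ge\mathbb P(N>1)\ge\bar\Phi(1)$.
- Otherwise $f<w^2\le1/2$. Since $r^2=1/(1-f)$, both $r^2(1-w^2)$ and $r^2w^2$ are below 1. Thus $X$ is stochastically larger than $X_1$.

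In the last case, let $H(t)=\mathbb P(X_1>t)$. This function is convex on $[0,\infty)$ and equals 1 for $t\le0$. By the symmetry of $N$,
$$\pi\ge\tfrac12\mathbb E[H(1-N)+H(1+N)]\ge\min\{H(1),\tfrac12\}=\bar\Phi(2)/\bar\Phi(1)>0.143 .$$
Hence $\alpha_L\ge0.143>1/7$.

Next, $\alpha_U=\mathbb E\bar\Phi(X_r/\rho)=\mathbb P(X_r\le\rho G_2)$. This lies in $(0,1/2)$ and is continuous and strictly increasing in $\rho$. Let $h=\phi/\bar\Phi$. The hazard rate of $X_r$ is at least $h(1)>1.525$, and its density is at most $h(r)$. With $u=1.525\rho$, the inequality $1-e^{-z}\ge z-z^2/2$ gives
$$\frac u{\sqrt{2\pi}}-\frac{u^2}4\le\alpha_U\le\frac{\rho\,h(r)}{\sqrt{2\pi}} .$$
At $f=0.002$ the left side exceeds $0.0259$. At $f=0.0015$ the right side is below $0.0237$. ∎

**Proof of Theorem 2.** Take any sequence of permitted parameters. Passing to a subsequence, assume that $a\to a_\infty\in[-\infty,\infty]$.

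Suppose first that $a_\infty<\infty$. Unconditionally, (U) gives $(S,Z_2)\Rightarrow(G_1,G_2)$ and $\hat\sigma\to1$. By (A.1),
$$|S-T-a|=\lambda|s_1-1|\le\Big|\sum_i\omega_i\Big|+\lambda S^2/m\to0$$
in probability. Hence $\mathbb P(A)\to\bar\Phi(a_\infty)>0$. Under $\widetilde{\mathbb P}$, the variable $S+\rho_nZ_2$ converges to the law of $G_1+\rho G_2$ given $G_1>a_\infty$. By (2.1), the pivot converges to the survival function of that law evaluated at a draw from it. This limit is uniform. The case $\beta=\lambda=0$ is of this kind, so the stated limits are attained.

Now suppose that $a_\infty=\infty$. Theorem 1 applies in both settings. The second stage is independent of $A$, so under $\widetilde{\mathbb P}$ we have $Z_2\Rightarrow N(0,1)$, $s_2\to1$ and $\bar\epsilon_2\to0$. We use the identities
$$s^2=(1-f_n)s_1^2+f_ns_2^2+f_n(1-f_n)(\bar\epsilon_1-\bar\epsilon_2)^2,\qquad R^2=s_1^2+1+\bar\epsilon_1^2 .\tag{B.1}$$
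They have three consequences, in $\widetilde{\mathbb P}$-probability.

1. The ratio $R/\hat\sigma$ is bounded away from $0$ and $\infty$.
2. We have $\hat\sigma\ge1-o(1)$. This follows from Lemma 1 in (S1), and from $\hat\sigma\ge s_2$ in (S2).
3. On $\{a/2<S\le KR\}$, we have $R\to\infty$ and $\bar\epsilon_1^2\le K^2R^2/m$. On this event, therefore, $R/\hat\sigma\to r$ and $1/\hat\sigma\to0$.

Pass to a further subsequence along which
$$(x_n,\ w_n,\ R/\hat\sigma,\ 1/\hat\sigma,\ Z_2)\Rightarrow(x,w,\nu,\theta,G).$$
Here $G$ is standard normal, $0<\nu<\infty$ and $0\le\theta\le1$. On $\{x<\infty\}$ we have $(\nu,\theta)=(r,0)$. By (2.1), Theorem 1 and the continuity of $\Pi$,
$$\mathcal P(\hat\sigma)\Rightarrow\mathcal P_\infty=\begin{cases}\bar\Phi(\theta G),&x=\infty,\\ \pi(x,w),&(x,w)\in\mathcal K.\end{cases}\tag{B.2}$$
By Lemma 3, the second value lies strictly between $\alpha_1$ and $1-\alpha_2$. Since $\theta\le1$ and $\alpha_1,\alpha_2<1/2$,
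$$\{\mathcal P_\infty\le\alpha_1\}\subset\{\bar\Phi(G)\le\alpha_1\},\qquad\{\mathcal P_\infty\ge1-\alpha_2\}\subset\{\bar\Phi(G)\ge1-\alpha_2\}.$$
The portmanteau theorem bounds the limiting error probabilities by $\alpha_1$ and $\alpha_2$. As the sequence of parameters was arbitrary, the bounds are uniform. ∎

**Proof of Proposition 1.** We have $c^2=1-M^2m\kappa(1-\kappa)\to1$, with $c\le1$. The second term of (3.2) has $L^p$ norm at most $2(\log m)^{-1/p}$. So $\mathbb E|\epsilon|^p\to1<C$.

Let $J=\sum_{i\le m}B_i$, $\mu=m\kappa\to0$ and $S_\xi=m^{-1/2}\sum_{i\le m}\xi_i$. The sample standard deviation is a seminorm, and that of the $\xi_i$ is at most 1. Thus
$$S=cS_\xi+M(J-\mu),\qquad\big|s_1-M\sqrt{J(1-J/m)}\big|\le1 .$$
On $\{J\le k\}$ it follows that $T=cS_\xi+M\{g(J)-v+o(1)\}$, with a uniform $o(1)$. Hoeffding's inequality gives
$$\mathbb P(A,\ J<k)\le\exp\{-(1-g_*/v)^2b^2(1-o(1))/2\}.$$
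Since $\log(1/\mu)=(p/2-1)\log m+o(b^2)$, the hypothesis on $b$ makes this $o(\mu^k)$. Furthermore,
$$\mathbb P(J>k)\le\mu^{k+1},\qquad\mathbb P(J=k)\sim\mu^k/k!,\qquad\mathbb P(A\mid J=k)\to1 .$$
The total variation distance between $\widetilde{\mathbb P}$ and $\mathbb P(\cdot\mid J=k)$ therefore tends to zero. Under the latter law, $S/M\to k$, $s_1/M\to\sqrt k$ and $T/M\to g(k)-v$. The remaining limits follow from (B.1) and (2.1). ∎

**Proof of Theorem 3.** In (i) and (ii), Proposition 1 applies to every fixed admissible $k$ and $v$.

(i) When $\lambda=0$, any $k\ge1$ and $v\in(k-1,k)$ are admissible. Since $s\to\infty$, the two scale estimates agree with probability tending to one. The pivot tends to $\pi(\sqrt k,(k-v)/\sqrt k)$.

If $\alpha_1>\alpha_L$, choose $k$ with $\pi(\sqrt k,1/\sqrt k)<\alpha_1$, and take $v$ close to $k-1$. If $\alpha_2>\alpha_U$, take $k=1$ and $v$ close to 1.

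(ii) Take any admissible $k$ and $v$. Then $(T+\rho_nZ_2)/\hat\sigma\to\infty$, while $S-T=b+\lambda s_1\ge0$. Hence
$$\mathcal P(\hat\sigma)\le\Pi_{\rho_n}\big((T+\rho_nZ_2)/\hat\sigma,\ 0\big)\to0 .$$

(iii) Here $R=\sqrt2$, so Theorem 1 gives $S\to\infty$ and $T\to0$. Thus $\bar\epsilon_1=u+T/\sqrt m\to u$. All squared errors equal 1, so $s^2\to1-(1-f)^2u^2$. The limit follows from (2.1). Both of its tails exceed the nominal value at every level in $(0,1/2)$. ∎

### C. Proofs in Section 4

**Proof of Theorem 4.** Part (ii) is Proposition 1 with $k=k_\lambda$, for which $g_*=0$.

For (i) and (iii), subsequences along which $b$ is bounded above are covered by the first part of the proof of Theorem 2. So assume $b\to\infty$. It suffices to show that
$$\mathbb P(A,\ V>1+\gamma)=o(\mathbb P(A))\qquad\text{for each }\gamma>0.\tag{C.1}$$
Indeed, (C.1) and Lemma 1 give $s_1\to1$ and $\bar\epsilon_1^2=V-s_1^2\to0$, so $s\to1$. Then $x=\infty$ and $\theta=1$ in (B.2), and the limit is uniform.

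In (iii), Chernoff's bound makes $\mathbb P(V>1+\gamma)$ exponentially small in $m$. Lemma 1 then gives (C.1).

For (i), write $k=k_\lambda$. Since $b^2=O(\log m)$, Lemma 1 gives, for some $\delta>0$ and all large $n$,
$$\mathbb P(A)\ge e^{-b^2/2}m^{-o(1)}\ge m^{-k(p/2-1)+\delta}.\tag{C.2}$$
Call $e_i$ large if $|e_i|>1/\log m$. Let $J$ be the number of large entries, so that $\mu:=\mathbb EJ\le m^{1-p/2+o(1)}$. Let $\hat S$ and $\hat V$ be the sum and the sum of squares of the other entries.

Bernstein's inequality gives $\mathbb P(\hat V>1+\gamma)\le\exp(-c_\gamma\log^2m)$. Also $\mathbb P(J\ge k)\le\mu^k$. By (C.2), both bounds are $o(\mathbb P(A))$. It remains to rule out $A\cap\{1\le J\le\lambda^2\}$.

By the Cauchy–Schwarz inequality, the sum of $e_i-S/m$ over the large entries is at most $\sqrt J\,s_1$. On $A\cap\{1\le J\le\lambda^2\}$, therefore,
$$\hat S>(1-J/m)\,b+\{(1-J/m)\lambda-\sqrt J\}\,s_1 .$$
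For large $n$ this implies $\hat S>b-\lambda^3-1$, unless $J=\lambda^2$ and $s_1>m$. We have $|\mathbb E\hat S|\le\sqrt\mu$ and $b/\log m\to0$. Take a union bound over the position of one large entry, and apply Bernstein's inequality to the other entries. This gives
$$\mathbb P(J\ge1,\ \hat S>b-\lambda^3-1)\le\mu\,e^{-(1-o(1))b^2/2}=o(\mathbb P(A)).$$

Finally, suppose that $A$ occurs with $J=\lambda^2=k-1\ge1$ and $s_1>m$. For each large entry $e_i$,
$$S\le m/\log m+e_i+\sqrt{J-1}\,(s_1+S/\sqrt m).$$
Since $S>\sqrt J\,s_1$, every large entry satisfies
$$e_i\ge(\sqrt J-\sqrt{J-1}-o(1))\,s_1\ge cm$$
for a constant $c>0$. The probability of $k-1$ such entries is $O(m^{-(k-1)(3p/2-1)})$. As $k-1\ge k/2$, this is $o(\mathbb P(A))$ by (C.2). This proves (C.1). ∎

**Proof of Theorem 5.** Let $M=\sqrt{\log m}$, $\mu=\exp(M^2-Mb)$ and $\kappa=\mu/m$. With $\mathbf 1=(1,1)^T$, take
$$\boldsymbol\epsilon=\boldsymbol\xi+M\sqrt m\,(B-\kappa)\mathbf 1,$$
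where $\boldsymbol\xi\sim N(0,I_2)$ and $B\sim\mathrm{Bernoulli}(\kappa)$ are independent. Since $b/M\to\infty$, the number $\mu=m^{1-b/M}$ decays faster than every power of $m$. All moments therefore converge to those of $N(0,I_2)$.

*The data given selection.* Let $J=\sum_{i\le m}B_i$. The two normalized pilot sums are $S^{(l)}=G^{(l)}+M(J-\mu)$, where $G^{(1)},G^{(2)}$ are independent standard normal variables, independent of $J$. The selection event is $\{S^{(1)}>0,\ S^{(2)}>b\}$. Put
$$p_j=\mathbb P(J=j,\ S^{(2)}>b)=\mathbb P(J=j)\,\bar\Phi(b+M\mu-Mj).$$
The binomial weights and $\bar\Phi$ are log-concave, so $p_{j+1}/p_j$ is nonincreasing in $j$. Mills' ratio gives
$$p_1/p_0\sim\mu e^{Mb-M^2/2}=e^{M^2/2},\qquad p_2/p_1\sim\tfrac12\mu e^{Mb-3M^2/2}=\tfrac12e^{-M^2/2}.$$
Given $S^{(2)}>b$, it follows that $J=1$ with probability tending to one. Moreover $S^{(2)}=b+o_p(1)$ and $S^{(1)}=M+O_p(1)$. The further condition $S^{(1)}>0$ thus has conditional probability tending to one. Given selection, then,
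$$q_1=M+O_p(1),\qquad q_2=b+O_p(1).$$

The centered pilot values of $\boldsymbol\xi$ are independent of the selection event, and their pilot mean is $O_p(b/\sqrt m)=o_p(1)$. The pooled sample covariance of the $\boldsymbol\xi_i$ therefore tends to $I_2$. With probability tending to one, exactly one of $B_1,\dots,B_n$ equals 1. Bounding the cross terms by the Cauchy–Schwarz inequality, we obtain
$$\widehat\Sigma/M^2\to r^{-2}\mathbf 1\mathbf 1^T .$$

*The Gaussian calculation.* Divide all vectors in (4.1) by $M$, and put $\hat b=b/M\to\infty$ and $r_n^2=1+\rho_n^2$. In these units,
$$\Gamma\to r^{-2}\mathbf 1\mathbf 1^T,\qquad\gamma\to1,\qquad q_1\to1,\qquad z:=q_2-\gamma q_1=\hat b+O_p(1).$$
Write $\mathbf X=\mathbf Q/r_n^2+\mathbf W$, where $\mathbf W\sim N(0,f_n\Gamma)$ is independent of $\mathbf Q$. The variable $Q_1$ is independent of $Q_2-\gamma Q_1$. Given $Q_2-\gamma Q_1=z$, we therefore have
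$$X_1=Q_1/r_n^2+W_1,\qquad X_2=z/r_n^2+H,\qquad H:=\gamma Q_1/r_n^2+W_2 .$$
The vector $(Q_1,X_1,H)$ is centered Gaussian with bounded covariance. Each of $\operatorname{Var}H$, $\operatorname{Cov}(Q_1,H)$ and $\operatorname{Cov}(X_1,H)$ tends to $r^{-2}$.

The constraint $X_2>\hat b$ reads $H>\hat b-z/r_n^2$, and this threshold equals $f_n\hat b+O_p(1)\to\infty$. Regress $Q_1$ and $X_1$ on $H$. Both slopes tend to 1, and the residuals are independent of $H$ with bounded variance. Given the constraint on $H$, the event $\{Q_1>q_1,\ X_1>0\}$ thus has probability tending to one. Hence (4.1) tends to 1. ∎

### D. Proof in Section 5

**Proof of Corollary 2.** Fix $j$. In each example we find a number $\lambda_j$, determined by the other coordinates, such that $j\in\widehat E$ exactly when $|t^{(j)}|>\lambda_j$, and such that the cutoff equals $\lambda_j$ on this event.

In Example 5.1, take $\lambda_j$ to be the $D$-th largest of the $|t^{(l)}|$ with $l\ne j$.

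In Example 5.2, let $D_j$ be the value of $D$ when $|t^{(j)}|$ is replaced by $\infty$, and take $\lambda_j=\tau_{D_j}$. Since $D\le D_j$, selection of $j$ implies $|t^{(j)}|>\tau_D\ge\lambda_j$. Conversely, if $|t^{(j)}|>\lambda_j$, the replacement does not change the number of statistics above $\tau_{D_j}$. Hence $D=D_j$ and $j\in\widehat E$.

Now condition on all other coordinates, on $j\in\widehat E$, and on the sign of $t^{(j)}$. This determines $\widehat E$, the selected signs and the cutoff. By independence, the sign-adjusted data of coordinate $j$ follow $\widetilde{\mathbb P}$ with the fixed threshold $\lambda_j$. The family $\mathcal F$ together with its reflections satisfies (U) and (L). Theorem 2 in setting (S1) therefore gives the coverage bound, uniformly over $\lambda_j\le\Lambda_n$. Averaging over the other coordinates preserves the bound. ∎
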